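\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Distributed Gradient Descent: Convergence to Saddle Points and the Limits of the Stable-Manifold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks which critical points of a fixed objective can attract an open set of initial conditions under continuous-time distributed gradient descent (DGD), if one may choose how the objective is divided among the agents. The objective is $C^3$ and has at least two variables, the local functions are coercive with Lipschitz gradients, and the network is connected and undirected with at least two agents. The gradient and consensus weights are $(t+1)^{-\tau_\alpha}$ and $(t+1)^{-\tau_\beta}$, where $0\le\tau_\beta<\tau_\alpha\le1$. We show that every critical point, even a nondegenerate saddle point, can be made to attract using local functions whose Hessians exist everywhere, are bounded, and are continuous except at that point. In discrete time, with bounded nondegenerate gradient noise and $\tau_\beta>0$, such a saddle point can be made to attract with positive probability if and only if $\tau_\alpha<2\tau_\beta$. For $C^2$ local functions in continuous time, the points that can be made to attract are exactly the second-order stationary points if $\tau_\alpha<1$, and exactly the points that attract an open set under centralized gradient flow if $\tau_\alpha=1$.
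\end{abstract}

\section{Introduction}
Consider $N$ agents linked by a communication graph, where agent $n$ holds a function $f_n:\R^d\to\R$ and the common goal is to minimize
\[
f:=\sum_{n=1}^N f_n .
\]
Whether a point is a good solution depends only on $f$. The behavior of a distributed algorithm, however, also depends on the individual summands, which typically reflect where the data happen to be stored. We are interested in which guarantees hold regardless of how $f$ is divided.

We study this question for the distributed gradient descent (DGD) process
\begin{equation}\label{eq:dgd}
\dot\vx_n(t)=\beta_t\sum_{\ell\in\Omega_n}(\vx_\ell(t)-\vx_n(t))-\alpha_t\nabla f_n(\vx_n(t)),
\end{equation}
in which $\Omega_n$ is the neighborhood of agent $n$. We also consider the stochastic recursion (D-SGD)
\begin{equation}\label{eq:dsgd}
x_n(k+1)=x_n(k)+\beta_k\sum_{\ell\in\Omega_n}(x_\ell(k)-x_n(k))-\alpha_k\big(\nabla f_n(x_n(k))+\xi_n(k+1)\big).
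\end{equation}

Swenson, Murray, Poor, and Kar \cite{source} gave a stable-manifold theorem for \eqref{eq:dgd}: if each $f_n$ is $C^2$, then a nondegenerate saddle point of $f$ is reached only from a surface of positive codimension. In \cite{dgf} they completed the argument under an added condition on the eigenvectors of the local Hessians, and showed that the surface is $C^1$ and has measure zero. In \cite[Theorem 3]{dsgd} they proved that \eqref{eq:dsgd} avoids such points almost surely, assuming, among other things, that each $f_n$ is $C^3$. Second-order guarantees for constant step sizes were obtained in \cite{daneshmand,vlaski}. For centralized methods, one negative eigenvalue of the Hessian is known to suffice for avoidance \cite{lee}, also when the step sizes vanish \cite{musat}.

Two hypotheses in \cite{source} invite improvement. The first is that \emph{each} $f_n$ be $C^2$. First-order guarantees for DGD do not need second derivatives \cite{zeng}, and since the agents approach consensus, one might expect smoothness of the sum to be enough. The second is nondegeneracy. Here one might expect DGD to avoid whatever centralized gradient flow avoids. We will see that both expectations fail, and we will identify the weights for which they can be repaired.

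The reason may be seen with two agents on the real line. Divide $f(y)=-y^2$ as
\[
f_1(y)=-\tfrac12y^2-2y+2y|y|,\qquad f_2(y)=-\tfrac12y^2+2y-2y|y|.
\]
Near the origin, the linear terms hold the agents about $2\alpha_t/\beta_t$ apart. While $\vx_1>0>\vx_2$, each agent sees a function with second derivative $3$, so their mean obeys $\dot{\bar\vx}=-3\alpha_t\bar\vx$. The curvature that makes $f$ concave is located, for each agent, in a region that this agent does not visit.

We remark that other failures of gradient methods have been recorded. The work \cite{hong} gives divergent decentralized iterations when the local gradients are not globally Lipschitz. The work \cite{ziyin} shows that centralized SGD can converge to a maximum when the step size is constant and the noise vanishes at the maximum. In our examples the gradients are Lipschitz, the steps vanish, and the noise does not.

\subsection{Main Results}
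\subsubsection{Assumptions}
The following three assumptions are in force throughout.
\begin{assumption}\label{a:graph}
The communication graph is undirected and connected, $N\ge2$, and $d\ge2$.
\end{assumption}
\begin{assumption}\label{a:f}
The objective $f$ is $C^3$ and coercive, and $\nabla f$ is Lipschitz.
\end{assumption}
\begin{assumption}\label{a:weights}
The weights are $\alpha_t=(t+1)^{-\tau_\alpha}$ and $\beta_t=(t+1)^{-\tau_\beta}$, where $0\le\tau_\beta<\tau_\alpha\le1$.
\end{assumption}

A \emph{splitting} of $f$ is a family $(f_n)_{n=1}^N$ of coercive functions with Lipschitz gradients whose sum is $f$. The $C^2$ splittings are precisely those allowed in \cite{source}.

For \eqref{eq:dsgd}, the initial state is deterministic, $\calF_k$ is generated by the noise up to time $k$, and $\bar\xi:=\frac1N\sum_n\xi_n$.
\begin{assumption}\label{a:noise}
There are $B,b>0$ such that $\|\xi(k)\|\le B$, $\E[\xi(k+1)\mid\calF_k]=0$, and $\E[\ip{v}{\bar\xi(k+1)}^2\mid\calF_k]\ge b$ for all $k$ and all unit vectors $v\in\R^d$.
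\end{assumption}

The \emph{basin} of $x^*\in\R^d$ is the set of initial conditions in $\R^{Nd}$ for which the solution of \eqref{eq:dgd} satisfies $\vx_n(t)\to x^*$ for all $n$. We call $x^*$ a \emph{trap} if its basin has nonempty interior. Traps of the gradient flow $\dot\vy=-\nabla f(\vy)$ are defined in the same way. Finite-time flow maps are bi-Lipschitz homeomorphisms, so the choice of initial time does not affect whether a basin has interior points or has measure zero.

\subsubsection{Main Results}
Our first result shows that continuity of the local Hessians cannot be given up, even at a single point and however smooth $f$ is.

\begin{theorem}\label{thm:twice}
Suppose Assumptions \ref{a:graph}--\ref{a:weights} hold, and let $x^*$ be any critical point of $f$. Then $x^*$ is a trap for some splitting in which each $f_n$ is twice differentiable everywhere with bounded Hessian, and $f_n-f/N$ is $C^\infty$ on $\R^d\setminus\{x^*\}$.
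\end{theorem}

Noise is the usual remedy for convergence to saddle points. The next result determines when it works.

\begin{theorem}\label{thm:noise}
Suppose Assumptions \ref{a:graph}--\ref{a:noise} hold and $\tau_\beta>0$. Let $x^*$ be a critical point at which $\nabla^2f$ has a negative eigenvalue.
\begin{itemize}
\item[(i)] If $\tau_\alpha<2\tau_\beta$, then there is a splitting as in Theorem \ref{thm:twice} with the following property. For every $\delta>0$ and all sufficiently large $k_0$, there is a nonempty open set of states $x(k_0)$ from which \eqref{eq:dsgd} satisfies $\Prob(x_n(k)\to x^*\text{ for all }n)\ge1-\delta$.
\item[(ii)] If $\tau_\alpha\ge2\tau_\beta$, then this probability is zero for every splitting, every initial time, and every initial state.
\end{itemize}
\end{theorem}

Part (ii) requires no second derivatives of the $f_n$ and no condition on eigenvectors. Both cases occur within the range $\tau_\alpha>1/2$ considered in \cite{dsgd}.

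We next return to the $C^2$ splittings of \cite{source} and classify their possible traps.

\begin{theorem}\label{thm:C2}
Suppose Assumptions \ref{a:graph}--\ref{a:weights} hold, and let $x^*$ be a critical point of $f$.
\begin{itemize}
\item[(i)] If $\nabla^2f(x^*)$ has a negative eigenvalue, then the basin of $x^*$ has measure zero for every $C^2$ splitting.
\item[(ii)] If $\nabla^2f(x^*)\succeq0$ and $\tau_\alpha<1$, then $x^*$ is a trap for some $C^2$ splitting.
\item[(iii)] If $\nabla^2f(x^*)\succeq0$ and $\tau_\alpha=1$, then for every $C^2$ splitting, $x^*$ is a trap of \eqref{eq:dgd} if and only if it is a trap of the gradient flow of $f$.
\end{itemize}
\end{theorem}

Thus, for $\tau_\alpha<1$, nondegeneracy may be relaxed to the presence of one negative eigenvalue, and no hypothesis on $f$ alone can exclude any further critical point. The exponent $\tau_\alpha=1$ is the only one at which DGD always has the same traps as its centralized counterpart.

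The last result gives the range of weights for which part (ii) persists with smoother local functions.

\begin{theorem}\label{thm:holder}
Suppose Assumptions \ref{a:graph}--\ref{a:weights} hold, and let $0<\nu\le1$.
\begin{itemize}
\item[(i)] If $\tau_\alpha+\nu(\tau_\alpha-\tau_\beta)\le1$, then every critical point with positive semidefinite Hessian is a trap for some splitting with locally $\nu$-H\"older Hessians. If $\nu=1$, one may take $f_n-f/N\in C^\infty$.
\item[(ii)] If $\tau_\alpha+\nu(\tau_\alpha-\tau_\beta)>1$ and $f(y)/N=y_1^2-(y_2^2+\dots+y_d^2)^2$ near $0$, then the basin of $0$ has measure zero for every splitting with locally $\nu$-H\"older Hessians.
\end{itemize}
\end{theorem}

For example, with $\alpha_t=(t+1)^{-1/2}$ and $\beta_t=1$, every second-order stationary point of a $C^\infty$ objective satisfying Assumption \ref{a:f} is a trap for some $C^\infty$ splitting.

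These are worst-case results. The splittings are tailored to $x^*$, and we do not claim that they are typical or that the basins are large. Also, Theorem \ref{thm:holder}(ii) shows that the condition in part (i) is sharp, but does not classify the traps beyond that threshold.

Several of our tools are borrowed. The indefinite quadratic form in Section \ref{sec:nonconv} is the cone method from the theory of inertial manifolds \cite{mps,zelik}. Theorem \ref{thm:C2}(i) is a short application of it and is the expected analogue of \cite{lee,musat}. Theorem \ref{thm:C2}(iii) uses the idea of shadowing exponentially accurate approximate solutions \cite{bh,benaim}. Theorem \ref{thm:noise}(ii) follows the scheme of \cite{pemantle,bd}, in which noise produces a displacement that the instability then amplifies. We apply it to the difference of two copies of the process, and must allow for a bias as large as the noise fluctuations.

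Section \ref{sec:notation} fixes notation and records two estimates. Section \ref{sec:conv} constructs the traps. Section \ref{sec:nonconv} proves the matching results, and Section \ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}
Vectors carry the Euclidean norm and matrices the operator norm. The standard basis of $\R^d$ is $e_1,\dots,e_d$. For $x=(x_n)_{n=1}^N\in\R^{Nd}$, put
\[
\bar x:=\frac1N\sum_nx_n,\qquad Px:=\ones\otimes\bar x,\qquad x^\perp:=x-Px,\qquad h(x):=\sum_nf_n(x_n).
\]
Let $L$ be the graph Laplacian, $\lambda_2>0$ its smallest nonzero eigenvalue, and $\calL:=L\otimes I_d$. We translate $x^*$ to the origin and write
\[
F:=f/N,\qquad H:=\nabla^2F(0),\qquad \bar H(x):=\frac1N\sum_n\nabla^2f_n(x_n),
\]
the last wherever it is defined. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The letter $C$ denotes constants that may change from line to line.

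\subsection{Time Change and Basic Estimates}
As in \cite{source}, we use the time $s=\int_0^t\alpha_r\,dr$. A prime denotes $d/ds$. With $\e:=\alpha_t/\beta_t$, the dynamics \eqref{eq:dgd} become
\begin{equation}\label{eq:ode}
\vx'=-\nabla h(\vx)-\e^{-1}\calL\vx,
\end{equation}
where $\e(0)=1$ and
\begin{equation}\label{eq:eps}
\e'=-\tau\e^{1+\kappa},\qquad \tau:=\tau_\alpha-\tau_\beta\in(0,1],\qquad \kappa:=\frac{1-\tau_\alpha}{\tau}.
\end{equation}
The condition in Theorem \ref{thm:holder}(i) is $\nu\le\kappa$. By \eqref{eq:eps}, $\int_0^\infty\e^\nu ds<\infty$ if and only if $\nu>\kappa$. In discrete time we put $\e_k:=\alpha_k/\beta_k$.

The Jacobian of \eqref{eq:ode} is $-A$, where $A:=\nabla^2h(x)+\e^{-1}\calL$. If $z^\perp=0$, then $\ip z{Az}=N\ip{\bar z}{\bar H(x)\bar z}$. For general $z$ we have the following bound.

\begin{lemma}\label{lem:matrix}
Suppose $\|\nabla^2h(x)\|\le\Lambda$, $m\le\Lambda$, and $\e\le\lambda_2/(8\Lambda)$. Let $K:=4\Lambda^2/\lambda_2$. If $\ip{\bar z}{\bar H(x)\bar z}\ge m\|\bar z\|^2$, then
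\begin{equation}\label{eq:matrix}
\ip z{Az}\ge(m-K\e)\|z\|^2+\frac{\lambda_2}{2\e}\|z^\perp\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\ip z{Az}\ge m\|Pz\|^2-2\Lambda\|Pz\|\|z^\perp\|+(\lambda_2/\e-\Lambda)\|z^\perp\|^2 .
\]
Now use $2\Lambda\|Pz\|\|z^\perp\|\le K\e\|Pz\|^2+\frac{\lambda_2}{4\e}\|z^\perp\|^2$ and $\frac{\lambda_2}{4\e}\ge\Lambda+m$.
\end{proof}

The requirement $m\le\Lambda$ can always be met by enlarging $\Lambda$. Next, let $G:=B+\sup_{\|x\|\le1}\|\nabla h(x)\|$, with $B=0$ in continuous time, and let $C_0:=1+G/\lambda_2$. For $r>0$ define the convex set
\[
\calG_r(\e):=\{x\in\R^{Nd}:\ \|x\|\le r,\ \|x^\perp\|\le C_0\e\}.
\]

\begin{lemma}\label{lem:consensus}
For any splitting and any $r>0$, a solution of \eqref{eq:ode} that converges to $0$ lies in $\calG_r(\e)$ at all large times. The same holds for \eqref{eq:dsgd} if $\tau_\beta>0$ and $\|\xi(k)\|\le B$.
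\end{lemma}
\begin{proof}
Projecting \eqref{eq:ode} gives, almost everywhere,
\begin{equation}\label{eq:perp}
\|\vx^\perp\|'\le-\lambda_2\e^{-1}\|\vx^\perp\|+\|\nabla h(\vx)\| .
\end{equation}
Hence $q:=\|\vx^\perp\|/\e$ eventually satisfies $\e q'\le-(\lambda_2-|\e'|)q+G$. In discrete time, for large $k$,
\[
q_{k+1}\le\frac{\e_k}{\e_{k+1}}\big((1-\lambda_2\beta_k)q_k+G\beta_k\big),
\]
where $\e_k/\e_{k+1}=1+o(\beta_k)$ and $\sum_k\beta_k=\infty$. In both cases $\limsup q\le G/\lambda_2<C_0$.
\end{proof}

\section{Convergence to Saddle Points}\label{sec:conv}
In this section we prove Theorems \ref{thm:twice}, \ref{thm:noise}(i), \ref{thm:C2}(ii), and \ref{thm:holder}(i). Each trap is a shrinking ball around a path $\e p$, where $p\in\R^{Nd}$ is fixed. The amount by which this path fails to solve \eqref{eq:ode} is
\[
R:=-\nabla h(\e p)-\calL p-\e'p .
\]
We begin with a criterion for such a ball to be invariant.

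\begin{lemma}\label{lem:trap}
Let $\rho(s)>0$ be $C^1$ with $\rho\to0$. Suppose that for all large $s$ the function $h$ is $C^2$ near the ball $\|x-\e p\|\le\rho$, that $\|\nabla^2h\|\le\Lambda$ and $\bar H\succeq m(s)I$ on this ball, and that
\begin{equation}\label{eq:trap}
m>K\e+\frac{|\rho'|}{\rho}+\frac{\|PR\|}{\rho}+\frac{\e\|R\|^2}{2\lambda_2\rho^2}.
\end{equation}
Then $0$ is a trap.
\end{lemma}
\begin{proof}
Let $\Delta:=\vx-\e p$. While $\|\Delta\|\le\rho$ we have $\Delta'=-\hat A\Delta+R$, where $\hat A$ is the average of $A$ over the segment from $\e p$ to $\vx$. The matrix $\hat A$ satisfies \eqref{eq:matrix} for every $z$. Also,
\[
\ip\Delta R\le\|\Delta\|\|PR\|+\frac{\lambda_2}{2\e}\|\Delta^\perp\|^2+\frac{\e\|R\|^2}{2\lambda_2}.
\]
By \eqref{eq:trap}, it follows that $\frac12(\|\Delta\|^2)'<\rho\rho'$ whenever $\|\Delta\|=\rho$. A solution that starts inside the ball at a large time therefore stays inside, and so converges to $0$.
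\end{proof}

All of our splittings have the form
\begin{equation}\label{eq:split}
f_n(y)=F(y)+\chi(\|y\|)\big(\sigma_ng(y)-\ip{(\calL p)_n}{y}\big),\qquad(\sigma_n)_{n=1}^N=(1,-1,0,\dots,0),
\end{equation}
where $\nabla g$ is locally Lipschitz. These functions sum to $f$, because $\sum_n\sigma_n=0$ and $\sum_n(\calL p)_n=0$. They are coercive and have Lipschitz gradients, because $\chi$ has compact support. For large $s$,
\begin{equation}\label{eq:res}
R_n=-\nabla F(\e p_n)-\sigma_n\nabla g(\e p_n)-\e'p_n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:twice}}
\noindent 1. (\textit{Place Curvature in Two Cusps}) Fix $\eta\in(0,\frac12)$, with $\eta<\kappa$ if $\kappa>0$. For $i=1,2$ let $\Pi_i:=I-e_ie_i^T$, and define
\[
g_i(y):=\begin{cases}\frac12\|\Pi_iy\|^2\,\chi\big(\|\Pi_iy\|/y_i^{1+\eta}\big),&y_i>0,\\ 0,&y_i\le0.\end{cases}
\]
This function is supported in the cusp $\{y_i\ge0,\ \|\Pi_iy\|\le3y_i^{1+\eta}\}$ and is $C^\infty$ away from $0$.

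For $y_i>0$ we may write $g_i=w^2\Phi(\Pi_iy/w)$, where $w=y_i^{1+\eta}$ and $\Phi$ is smooth with compact support. On bounded sets, $\partial_iw$ and $w\,\partial_i^2w$ are bounded. Consequently, on bounded sets, $\nabla^2g_i$ is bounded and $\|\nabla g_i(y)\|\le C\|y\|^{1+\eta}$. The latter bound shows that $g_i$ is also twice differentiable at $0$, with $\nabla^2g_i(0)=0$.

\medskip
\noindent 2. (\textit{Define the Splitting}) Let $c:=\tau$ if $\kappa=0$, and $c:=0$ otherwise. Choose a symmetric matrix $S$ such that
\[
S(e_1-e_2)=(cI-H)(e_1+e_2).
\]
With $M:=N(\|H\|+7)$, use \eqref{eq:split} with
\[
p:=(e_1,e_2,0,\dots,0),\qquad g(y):=\tfrac12\ip y{Sy}+M\big(g_1(y)-g_2(y)\big).
\]
By Step 1, this splitting has the regularity stated in the theorem.

\medskip
\noindent 3. (\textit{Verify Invariance}) Let $\rho:=\e^{1+\eta}$, let $s$ be large, and suppose $\|x-\e p\|\le\rho$. For $i=1,2$, the $i$th coordinate of $x_i$ is $\e(1+o(1))$ and $\|\Pi_ix_i\|\le\e^{1+\eta}$. Thus, near $x_i$, we have $g_i(y)=\frac12\|\Pi_iy\|^2$ and $g_{3-i}=0$. In particular $h$ is $C^2$ near the ball. Since $\Pi_1+\Pi_2\succeq I$,
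\[
\bar H(x)=H+O(\e)+\frac MN(\Pi_1+\Pi_2)\succeq6I .
\]
Both $\nabla g_1$ and $\nabla g_2$ vanish at $\e e_1$ and $\e e_2$, and $\nabla F(y)=Hy+O(\|y\|^2)$. So \eqref{eq:res} and the choice of $S$ give
\[
\sum_nR_n=-(\e'+c\e)(e_1+e_2)+O(\e^2).
\]
The factor $\e'+c\e$ is zero if $\kappa=0$, and is $O(\e^{1+\kappa})$ otherwise. Therefore
\begin{equation}\label{eq:resbound}
\|R\|=O(\e),\qquad\|PR\|=o(\rho),\qquad\e\|R\|^2=o(\rho^2).
\end{equation}
As $|\rho'|/\rho\le1+\eta$, condition \eqref{eq:trap} holds with $m=6$. Lemma \ref{lem:trap} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:noise}(i)}
\noindent 1. (\textit{Choose the Width}) The hypothesis says that $\tau_\alpha>2\tau$. Use the preceding splitting, with $\eta$ so small that $\iota:=\tau_\alpha-2(1+\eta)\tau>0$. Note that $\iota<1$. Set
\[
\rho_k:=\e_k^{1+\eta},\qquad\gamma_k:=\alpha_k/\rho_k^2=(k+1)^{-\iota},\qquad\Delta_k:=x(k)-\e_kp,\qquad V_k:=\|\Delta_k\|^2/\rho_k^2 .
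\]
Let $k_0$ be large and start in the open set $\{V_{k_0}<\frac14\}$. Let $T$ be the first $k\ge k_0$ with $V_k>1$. If $T=\infty$, then $x(k)\to0$.

\medskip
\noindent 2. (\textit{Estimate One Step}) For $k_0\le k<T$,
\[
\Delta_{k+1}=\Delta_k+\alpha_k\big(-\hat A_k\Delta_k+R_k-\xi(k+1)\big).
\]
Here $\hat A_k$ satisfies \eqref{eq:matrix} with $m=6$, and $R_k$ is $R$ at $t=k$, with $\e'$ replaced by $(\e_{k+1}-\e_k)/\alpha_k$. The replacement changes $R$ by $O(\e_k/k)=O(\e_k^2)$, so \eqref{eq:resbound} still holds.

We have $\hat A_k\succeq0$, and $\alpha_k\|\hat A_k\|=O(\beta_k)\to0$. Hence $2\alpha_k\|\hat A_k\Delta_k\|^2\le\ip{\Delta_k}{\hat A_k\Delta_k}$. Expanding the square gives
\[
\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\alpha_k\ip{\Delta_k}{\hat A_k\Delta_k}+2\alpha_k\ip{\Delta_k}{R_k-\xi(k+1)}+C\alpha_k^2 .
\]
By \eqref{eq:resbound}, $2\ip{\Delta_k}{R_k}\le\frac{\lambda_2}{2\e_k}\|\Delta_k^\perp\|^2+o(\rho_k^2)$. Since also $\alpha_k=o(\rho_k^2)$, we obtain
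\[
\|\Delta_{k+1}\|^2\le(1-5\alpha_k)\|\Delta_k\|^2+o(\alpha_k\rho_k^2)-2\alpha_k\ip{\Delta_k}{\xi(k+1)},
\]
with a deterministic error term. Finally, $\rho_k^2/\rho_{k+1}^2\le(1+\frac1{k+1})^3\le(1+\alpha_k)^3$. Thus, for $k_0\le k<T$,
\begin{equation}\label{eq:V}
V_{k+1}\le(1-\alpha_k)V_k+\tfrac14\alpha_k+\zeta_{k+1},\qquad
\zeta_{k+1}:=-\frac{2\alpha_k}{\rho_{k+1}^2}\ip{\Delta_k}{\xi(k+1)}\,1_{\{k<T\}} .
\end{equation}
The $\zeta_k$ are martingale differences, and $\zeta_{k+1}^2\le C_*\alpha_k\gamma_k$ for a constant $C_*$ independent of $k_0$.

\medskip
\noindent 3. (\textit{Bound the Exit Probability}) Let $Y_{k_0}:=0$ and $Y_{k+1}:=(1-\alpha_k)Y_k+\zeta_{k+1}$. By \eqref{eq:V}, $V_k\le\frac14+Y_k$ for $k\le T$.

Each $Y_k$ is a sum of martingale differences with deterministic weights. The sum $v_k$ of the squared bounds on its terms satisfies $v_{k_0}=0$ and $v_{k+1}=(1-\alpha_k)^2v_k+C_*\alpha_k\gamma_k$. Since $\gamma_{k+1}\ge(1-\alpha_k)\gamma_k$ and $\alpha_k\le\frac12$, induction gives $v_k\le2C_*\gamma_k$. By the Azuma--Hoeffding inequality,
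\[
\Prob(T<\infty)\le\sum_{k>k_0}\Prob(Y_k>\tfrac34)\le\sum_{k>k_0}\exp\Big(-\frac{(k+1)^\iota}{8C_*}\Big).
\]
The last sum tends to zero as $k_0\to\infty$. \qed

\subsection{Proof of Theorems \ref{thm:holder}(i) and \ref{thm:C2}(ii)}
Suppose $H\succeq0$ and $0<\nu\le\min\{1,\kappa\}$. Use \eqref{eq:split} with
\[
p:=(e_1,-e_1,0,\dots,0),\qquad g:=M\psi,\qquad\psi(y):=y_1\|y\|^{1+\nu},
\]
where $M$ will be large. The function $\psi$ is odd, smooth away from $0$, and positively homogeneous of degree $2+\nu$. It is therefore $C^2$ with a $\nu$-H\"older Hessian. For $\nu=1$ it is a polynomial. Since
\[
\nabla^2\psi(e_1)=(1+\nu)\,\mathrm{diag}(2+\nu,1,\dots,1),
\]
there is $\delta\in(0,1)$ such that $\nabla^2\psi(y)\succeq\frac12I$ when $\|y-e_1\|\le\delta$. Put $\rho:=\delta\e$.

In what follows $C$ does not depend on $M$, although the time from which the estimates hold may. Suppose $\|x-\e p\|\le\rho$. Homogeneity and oddness give $\nabla^2\psi(x_1)\succeq\frac12\e^\nu I$ and $-\nabla^2\psi(x_2)\succeq\frac12\e^\nu I$. For large $s$ we may therefore take
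\[
\Lambda=\|H\|+1,\qquad m=\frac MN\e^\nu-C\e .
\]
By \eqref{eq:res}, $\|R\|\le C\e$ for large $s$. As $\nabla\psi$ is even,
\[
\Big\|\sum_nR_n\Big\|=\|\nabla F(\e e_1)+\nabla F(-\e e_1)\|\le C\e^2 .
\]
The right side of \eqref{eq:trap} is thus at most $C\e+\e^\kappa\le C\e^\nu$. For $M$ large, Lemma \ref{lem:trap} applies, which proves Theorem \ref{thm:holder}(i). If $\tau_\alpha<1$ then $\kappa>0$, and the choice $\nu=\min\{1,\kappa\}$ proves Theorem \ref{thm:C2}(ii). \qed

\section{Nonconvergence to Saddle Points}\label{sec:nonconv}
\subsection{General Setup}
The remaining proofs all compare two trajectories. Given an orthogonal projection $\Pi$, write $z=u+v$ with $u=\Pi z$, and put
\[
J:=2\Pi-I,\qquad Q(z):=\ip{Jz}z=\|u\|^2-\|v\|^2 .
\]
For any symmetric matrix $\hat A$ the cross terms cancel in
\begin{equation}\label{eq:cone}
\ip{Jz}{\hat Az}=\ip u{\hat Au}-\ip v{\hat Av}.
\end{equation}

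\begin{lemma}\label{lem:null}
Consider a $C^2$ splitting, a subspace $W\ne\{0\}$ of $\R^d$, and $r>0$. Let $a(s)$ be continuous with $\sup_s\int_0^sa<\infty$, and let $m>\limsup_{s\to\infty}a(s)$ be a constant. Suppose that for all large $s$ and all $x\in\calG_r(\e)$,
\[
\ip y{\bar H(x)y}\le a\|y\|^2\quad(y\in W),\qquad\ip y{\bar H(x)y}\ge m\|y\|^2\quad(y\in W^\perp).
\]
Then the basin of $0$ has measure zero.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto $\{\ones\otimes y:y\in W\}$. By Lemma \ref{lem:matrix}, for large $s$ and $x\in\calG_r(\e)$ we have $\ip u{Au}\le a\|u\|^2$ on the range of $\Pi$ and $\ip v{Av}\ge a\|v\|^2$ on its kernel.

For a large integer $j$, let $S_j$ consist of the states at time $j$ of those solutions that converge to $0$ and lie in $\calG_r(\e)$ for all $s\ge j$. Let $\Delta$ be the difference of two such solutions. Convexity of $\calG_r(\e)$ and \eqref{eq:cone} give $Q(\Delta)'\ge-2aQ(\Delta)$. If $Q(\Delta(j))$ were positive, then $Q(\Delta)$ would stay bounded away from zero, although $\Delta\to0$.

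Hence $\|\Pi\Delta(j)\|\le\|(I-\Pi)\Delta(j)\|$. So $S_j$ is a Lipschitz graph over a subset of $\ker\Pi$ and has measure zero. By Lemma \ref{lem:consensus}, the basin is covered by the preimages of the sets $S_j$ under the flow maps.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:C2}(i))]
Let $W$ be spanned by the eigenvectors of $H$ with negative eigenvalues, and let $-\mu$ be the negative eigenvalue closest to zero. Choose $r$ so that $\|\bar H(x)-H\|\le\mu/4$ for $\|x\|\le r$. Apply Lemma \ref{lem:null} with $a=-\mu/2$ and $m=-\mu/4$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:holder}(ii))]
On $\calG_r(\e)$ we have $\|\bar H(x)-\nabla^2F(\bar x)\|\le C\e^\nu$, and $\e^\nu$ is integrable. Near $0$, the function $F$ is concave in $(y_2,\dots,y_d)$ and $\partial_1^2F=2$. Apply Lemma \ref{lem:null} with $r$ small, $W=e_1^\perp$, $a=C\e^\nu$, and $m=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C2}(iii)}
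Here $H\succeq0$ and $\e=e^{-\tau s}$. After a linear change of time, the gradient flow is
\begin{equation}\label{eq:gf}
\vy'=-\nabla F(\vy).
\end{equation}
Fix $\gamma\in(0,\tau/2]$ such that every positive eigenvalue of $H$ is at least $2\gamma$.

\medskip
\noindent 1. (\textit{Localize}) For either system, whether $0$ is a trap depends only on the functions near $0$. Indeed, suppose that an open set of solutions converges to $0$, and fix $r>0$. This set is covered by the relatively closed subsets on which the solution has norm at most $r$ for all $s\ge j$, for $j=1,2,\dots$. By Baire's theorem one of them has interior points. Its image at time $j$ contains an open set of states whose solutions converge to $0$ without leaving the closed ball of radius $r$. These also solve any system that agrees with the given one on that ball.

We may thus replace $f_n$ by $T_n+\chi(\|\cdot\|/r)(f_n-T_n)$, where $T_n$ is its second-order Taylor polynomial at $0$, and replace $F$ by the new average. The gradients remain Lipschitz. We will use neither coercivity nor third derivatives. Since the $f_n$ are $C^2$, a small $r$ ensures that
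\[
\|\bar H(x)-H\|\le\gamma/8\qquad\text{for all }x\in\R^{Nd}.
\]

\medskip
\noindent 2. (\textit{Verify a Cone Condition}) Let $\Pi$ project onto $\{\ones\otimes y:y\in\ker H\}$. By Lemma \ref{lem:matrix} there is $s_0$ such that, for all $x$ and $s\ge s_0$,
\[
A\succeq-\tfrac\gamma4I,\qquad\ip u{Au}\le\tfrac\gamma2\|u\|^2\quad(\Pi u=u),\qquad\ip v{Av}\ge\tfrac{3\gamma}2\|v\|^2\quad(\Pi v=0).
\]
The same bounds hold for $\nabla^2F$, with $\Pi$ the projection of $\R^d$ onto $\ker H$. By \eqref{eq:cone}, the vector field $X$ of either \eqref{eq:ode} or \eqref{eq:gf} satisfies
\begin{equation}\label{eq:monotone}
\ip{J(z-\tilde z)}{X(z,s)-X(\tilde z,s)+\gamma(z-\tilde z)}\ge\tfrac\gamma2\|z-\tilde z\|^2,\qquad s\ge s_0 .
\end{equation}
Write $\|\phi\|_\gamma^2:=\int_{s_0}^\infty e^{2\gamma s}\|\phi(s)\|^2ds$. We call a $C^1$ path $\phi$ a \emph{perturbed solution} if its residual $\phi'-X(\phi,s)$ has finite norm $\|\cdot\|_\gamma$.

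\medskip
\noindent 3. (\textit{Construct Perturbed Solutions}) The constants in this step are uniform over bounded sets of states at time $s_0$. Since $A\succeq-\frac\gamma4I$ and $\nabla^2F\succeq-\frac\gamma4I$, solutions of both systems have norm at most $Ce^{\gamma s/4}$. Taking $s_0$ so large that $\e(s_0)\le\lambda_2/2$, comparison in \eqref{eq:perp} gives
\begin{equation}\label{eq:small}
\|\vx^\perp(s)\|\le C\e e^{\gamma s/4}\le Ce^{-7\gamma s/4}.
\end{equation}
As $\|\bar\vx'+\nabla F(\bar\vx)\|\le C\|\vx^\perp\|$, the mean of a solution of \eqref{eq:ode} is a perturbed solution of \eqref{eq:gf}.

Conversely, given a solution $\vy$ of \eqref{eq:gf}, let
\[
\phi_\vy:=\ones\otimes\vy-\e\calL^+\nabla h(\ones\otimes\vy),
\]
where $\calL^+$ is the pseudoinverse. We have $\calL\calL^+=I-P$ and $P\nabla h(\ones\otimes\vy)=-\ones\otimes\vy'$. The residual of $\phi_\vy$ in \eqref{eq:ode} is therefore
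\[
\nabla h(\phi_\vy)-\nabla h(\ones\otimes\vy)-\big(\e\calL^+\nabla h(\ones\otimes\vy)\big)'=O(\e e^{\gamma s/4}).
\]
So $\phi_\vy$ is a perturbed solution of \eqref{eq:ode}.

\medskip
\noindent 4. (\textit{Transfer Open Sets}) For solutions $\vx$ of \eqref{eq:ode} and $\vy$ of \eqref{eq:gf}, write $\vx\sim\vy$ if $\|\bar\vx-\vy\|_\gamma<\infty$. By Step 3 this is equivalent to $\|\vx-\phi_\vy\|_\gamma<\infty$. If $\vx\sim\vy$, then $\bar\vx-\vy$ and its derivative are square integrable, so $\bar\vx-\vy\to0$. In view of \eqref{eq:small}, $\vx\to0$ if and only if $\vy\to0$.

Identify solutions with their states at time $s_0$, and apply Lemma \ref{lem:shadow} to both systems. For each $\vx$ there is exactly one $\vy\sim\vx$ with a prescribed value of $(I-\Pi)\vy(s_0)$, and it depends continuously on $\vx$. The same is true with the two systems interchanged.

Suppose $\vy_0$ is an interior point of the basin of $0$ for \eqref{eq:gf}. Choose any $\vx_0\sim\vy_0$. For each $\vx$, let $\Psi(\vx)$ be the solution related to $\vx$ whose component in $\ker\Pi$ at time $s_0$ equals that of $\vy_0$. Then $\Psi$ is continuous, and $\Psi(\vx_0)=\vy_0$ by uniqueness. For all $\vx$ near $\vx_0$, the solution $\Psi(\vx)$ converges to $0$, and hence so does $\vx$. Thus $0$ is a trap of \eqref{eq:ode}. Interchanging the systems gives the converse. \qed

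\subsection{Proof of Theorem \ref{thm:noise}(ii)}
\noindent 1. (\textit{Reduce to a Uniform Bound}) The hypothesis $\tau_\alpha\ge2\tau_\beta$ says that $\e_k\le\sqrt{\alpha_k}$. Let $\Lambda$ be a Lipschitz constant for all $\nabla f_n$, and put $C_1:=2\Lambda C_0$. Let $l$ and $p_0$ be given by Lemma \ref{lem:escape} for $H$, $C_1$, the noise bound $2B$, and $b$. Choose $r$ so that $\|\nabla^2F(y)-H\|\le l^2$ for $\|y\|\le r$. Recall that $C_0$ does not depend on $r$.

Let $E_j$ be the event that $x(k)\in\calG_r(\e_k)$ for all $k\ge j$. We will show that
\begin{equation}\label{eq:levy}
\Prob(E_j\mid\calF_j)\le\sqrt{1-p_0}\qquad\text{for all large }j .
\end{equation}
Since $E_i\subset E_j$ for $i\le j$, L\'evy's zero--one law then gives $\Prob(E_i)=0$ for every $i$. The theorem follows by Lemma \ref{lem:consensus}.

\medskip
\noindent 2. (\textit{Run Two Copies}) Condition on $\calF_j$, and draw two independent continuations $\xi,\tilde\xi$ of the noise from its regular conditional distribution. Let $x,\tilde x$ be the resulting trajectories. In the joint filtration, the variables $\zeta_k:=\frac1N\sum_n(\tilde\xi_n(k)-\xi_n(k))$ are martingale differences. They are bounded by $2B$ and have conditional variance at least $b$ in every direction.

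Let $D_k$ be the mean of $x(k)$ minus the mean of $\tilde x(k)$. On $\calG_r(\e_k)$, the average $\frac1N\sum_n\nabla f_n(x_n)$ is within $\Lambda C_0\e_k$ of $\nabla F(\bar x)$. So, as long as both copies remain in these sets,
\begin{equation}\label{eq:D}
D_j=0,\qquad D_{k+1}=D_k+\alpha_k(-HD_k+w_k+\zeta_{k+1}),\qquad\|w_k\|\le l^2\|D_k\|+C_1\sqrt{\alpha_k},
\end{equation}
with $w_k$ adapted. From the first time that either copy leaves, define $D_k$ instead by continuing this recursion with $w_k=0$.

If neither copy ever leaves, then $D_k$ is bounded. That event has probability $\Prob(E_j\mid\calF_j)^2$. By Lemma \ref{lem:escape}, $D_k$ is unbounded with probability at least $p_0$. This proves \eqref{eq:levy}. \qed

\section{Conclusion}\label{sec:conclusion}
Under Assumptions \ref{a:graph}--\ref{a:weights}, we have determined which critical points of a given objective can be traps of DGD. With bounded local Hessians that may be discontinuous at one point, all of them can. With continuous local Hessians, the possible traps are the second-order stationary points if $\tau_\alpha<1$, and the traps of gradient flow if $\tau_\alpha=1$. For D-SGD with $\tau_\beta>0$ and noise as in Assumption \ref{a:noise}, a negative eigenvalue of the Hessian guarantees avoidance for all splittings exactly when $\tau_\alpha\ge2\tau_\beta$.

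\section*{Appendix}
We prove here the two lemmas used in Section \ref{sec:nonconv}.

\begin{lemma}[Perturbed solutions are shadowed]\label{lem:shadow}
Let $X(z,s)$ be continuous, globally Lipschitz in $z$ uniformly on bounded time intervals, and satisfy \eqref{eq:monotone}. Fix $a\in\ker\Pi$. For each perturbed solution $\phi$ there is exactly one solution of $\vz'=X(\vz,s)$ with
\[
(I-\Pi)\vz(s_0)=a,\qquad\|\vz-\phi\|_\gamma<\infty .
\]
If perturbed solutions $\phi_i$ converge pointwise to $\phi$ and their residuals are bounded in $\|\cdot\|_\gamma$, then the corresponding states $\vz_i(s_0)$ converge to $\vz(s_0)$.
\end{lemma}
\begin{proof}
Let $\vz,\tilde\vz$ be solutions whose components in $\ker\Pi$ at time $s_0$ equal $a$, and let $D:=e^{\gamma s}(\vz-\tilde\vz)$. By \eqref{eq:monotone}, $Q(D)$ is nondecreasing, so
\begin{equation}\label{eq:expand}
\|\Pi D(s)\|^2\ge Q(D(s))\ge\|D(s_0)\|^2 .
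\end{equation}
If $D$ is square integrable, then $D(s_0)=0$. This proves uniqueness.

For $T>s_0$, consider the continuous map $\Pi\vz(s_0)\mapsto\Pi\vz(T)$ of the range of $\Pi$ into itself, with $a$ fixed. By \eqref{eq:expand} it is injective and has closed image. Its image is open by invariance of domain, so it is onto. Choose the solution $\vz_T$ for which $\Pi\vz_T(T)=\Pi\phi(T)$.

Now put $D:=e^{\gamma s}(\vz_T-\phi)$, and let $R_\phi$ be the residual of $\phi$. By \eqref{eq:monotone},
\[
Q(D)'\ge\gamma\|D\|^2-2e^{\gamma s}\|D\|\|R_\phi\|\ge\frac\gamma2\|D\|^2-\frac2\gamma e^{2\gamma s}\|R_\phi\|^2 .
\]
Since $Q(D(T))\le0$, integration gives
\begin{equation}\label{eq:apriori}
\|\Pi D(s_0)\|^2+\frac\gamma2\int_{s_0}^T\|D\|^2ds\le e^{2\gamma s_0}\|a-(I-\Pi)\phi(s_0)\|^2+\frac2\gamma\|R_\phi\|_\gamma^2 .
\end{equation}
Thus $\vz_T(s_0)$ is bounded as $T\to\infty$. A subsequential limit yields a solution that satisfies \eqref{eq:apriori} with $T=\infty$. This proves existence.

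Finally, \eqref{eq:apriori} bounds both $\vz_i(s_0)$ and $\|\vz_i-\phi_i\|_\gamma$. By Fatou's lemma, every limit point of $\vz_i(s_0)$ starts a solution at finite $\|\cdot\|_\gamma$-distance from $\phi$. By uniqueness, the limit point is $\vz(s_0)$.
\end{proof}

\begin{lemma}[Noise overcomes a bias of order $\sqrt{\alpha_k}$]\label{lem:escape}
Let $H$ be symmetric with a negative eigenvalue, and let $C_1,B,b>0$. There are $l,p_0>0$ and $j_0$ with the following property. Suppose $j\ge j_0$ and $D_k$ satisfies \eqref{eq:D}, where $w_k$ is adapted and the $\zeta_k$ are martingale differences bounded by $B$, with conditional variance at least $b$ in every direction. Then $D_k$ is unbounded with probability at least $p_0$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the span of the eigenvectors with negative eigenvalues. Let $-\mu$ be the negative eigenvalue closest to zero, and let $v_0$ be a unit eigenvector for it. We take $l\le\min\{1,\mu/24\}$. The constants $K_0,K_1,K_2,p_0$ below do not depend on $l$. We choose $l$ after them, and $j_0$ last.

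Put $Z_k:=D_k/\sqrt{\alpha_j}$. Then $Z_{k+1}=Z_k+\alpha_kd_k+\omega_{k+1}$, where $\omega_{k+1}:=\alpha_k\zeta_{k+1}/\sqrt{\alpha_j}$ and
\[
\|d_k+HZ_k\|\le l^2\|Z_k\|+C_1,\qquad\|\omega_{k+1}\|\le B\sqrt{\alpha_k}.
\]
We use the weighted form $Q_l(z):=\|\Pi z\|^2-l^2\|(I-\Pi)z\|^2$.

\medskip
\noindent 1. (\textit{A Large Displacement Grows}) Choose $K_0\ge1$ such that $3C_1\sqrt q+2B^2\le\mu q/2$ for all $q\ge K_0$. Suppose $Q_l(Z_k)\ge K_0$, and let $u:=\Pi Z_k$. Then $\|u\|^2\ge K_0$, $\|Z_k\|\le2\|u\|/l$, and $\|\nabla Q_l(Z_k)\|\le3\|u\|$. Since $H$ is positive semidefinite on $\ker\Pi$,
\[
\ip{\nabla Q_l(Z_k)}{d_k}\ge(2\mu-6l)\|u\|^2-3C_1\|u\| .
\]
Moreover, $Q_l(Z_{k+1}-Z_k)\ge-2\alpha_k^2\|d_k\|^2-2B^2\alpha_k$, and $2\alpha_k\|d_k\|^2\le\mu\|u\|^2/4$ if $j_0$ is large. Adding these estimates gives
\[
Q_l(Z_{k+1})\ge Q_l(Z_k)+\mu\alpha_k\|u\|^2+\ip{\nabla Q_l(Z_k)}{\omega_{k+1}} .
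\]
The last term has conditional mean zero and is bounded by $3B\sqrt{\alpha_k}\|u\|$. With $\lambda:=\mu/(9B^2)$, Hoeffding's lemma and $\|u\|\ge1$ show that
\[
\exp\Big(-\lambda Q_l(Z_k)+\frac{\lambda\mu}2\sum_{i=j}^{k-1}\alpha_i\Big)
\]
has the supermartingale property at every step that starts with $Q_l(Z_k)\ge K_0$.

Choose $K_1>0$ with $e^{-\lambda(K_1^2-1-K_0)}\le\frac12$. Start at a stopping time at which $Q_l(Z_k)\ge K_1^2-1$, and stop when $Q_l(Z_k)<K_0$. By optional stopping, the conditional probability of ever stopping is at most $\frac12$. A nonnegative supermartingale is almost surely bounded, and $\sum_i\alpha_i=\infty$. Hence $Q_l(Z_k)\to\infty$ almost surely on the event of never stopping. It remains to show that the level $K_1^2-1$ is reached with probability at least $2p_0$.

\medskip
\noindent 2. (\textit{A Large Displacement Occurs}) Let $j'$ be the first index with $\sum_{k=j}^{j'-1}\alpha_k\ge1$. This sum is at most $2$. Since $\alpha_k\ge1/(k+1)$, we have $j'\le3(j+1)$, and so $\alpha_k\ge\alpha_j/3$ for $j\le k<j'$. Put
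\[
U:=\sum_{k=j}^{j'-1}\ip{v_0}{\omega_{k+1}},\qquad K_2:=K_1+2(\mu K_1+1+C_1).
\]
The $k$th term of $U$ has conditional variance at least $b\alpha_k/3$.

Choose $\theta>0$ with $e^{b\theta^2/24}>2e^{\theta K_2}$. Recall that $e^x\ge1+x+x^2/4$ for $|x|\le1$. If $j_0$ is large, the conditional expectation of $e^{\pm\theta\ip{v_0}{\omega_{k+1}}}$ is therefore at least $1+b\theta^2\alpha_k/12\ge e^{b\theta^2\alpha_k/24}$. Together with Hoeffding's lemma, this gives
\[
\E\cosh(\theta U)\ge e^{b\theta^2/24},\qquad\E\cosh^2(\theta U)\le\E\cosh(2\theta U)\le e^{4\theta^2B^2}.
\]
By the Paley--Zygmund inequality,
\[
\Prob(|U|>K_2)\ge\tfrac14e^{-4\theta^2B^2}=:4p_0 .
\]

Gronwall's inequality gives
\[
\max_{j\le k\le j'}\|Z_k\|\le e^{2(\|H\|+1)}\Big(2C_1+\max_{j\le k\le j'}\Big\|\sum_{i=j}^{k-1}\omega_{i+1}\Big\|\Big).
\]
By Doob's inequality, the last maximum has second moment at most $8B^2$. We may thus fix $l$ so small that $\max_{j\le k\le j'}\|Z_k\|\le1/l$ with probability at least $1-2p_0$.

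With probability at least $2p_0$, this bound holds and also $|U|>K_2$. On that event, suppose that $|\ip{v_0}{Z_k}|\le K_1$ for all $j\le k\le j'$. Then $|\ip{v_0}{d_k}|\le\mu K_1+1+C_1$, and so
\[
|U|=\Big|\ip{v_0}{Z_{j'}}-\sum_{k=j}^{j'-1}\alpha_k\ip{v_0}{d_k}\Big|\le K_2,
\]
a contradiction. Hence some $k\le j'$ has $|\ip{v_0}{Z_k}|>K_1$ and $l\|Z_k\|\le1$. At this index $Q_l(Z_k)\ge K_1^2-1$, as required.
\end{proof}

\end{document}
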